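# Instance-Optimal Horizon-Free *min-max* Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study multi-objective *min-max* online convex optimization (OCO) with i.i.d. strongly convex losses, when the algorithm is not told the time horizon $T$. Vaze and Mishra gave such a horizon-free algorithm with regret $O(\sqrt T)$ and asked whether strong convexity allows a better rate. We answer this distribution by distribution. Let $\rho(\eta)$ be the diameter of the set of $\eta$-optimal weightings of the objectives, and let
$$\Phi(T)=\inf_{\eta>0}\{\eta T+\rho(\eta)/\eta\}.$$
For every distribution with a non-degenerate tradeoff between the objectives, the best regret of a horizon-free algorithm that *knows* the distribution is $\Theta(\Phi(T))$. This rate is never below $T^{1/3}$, and every exponent in $[1/3,1/2]$ occurs.

Our main result is a single first-order algorithm, with no parameters and no knowledge of the distribution, that attains all these rates. It is optimal up to a constant factor whenever $\Phi$ grows regularly, and up to a factor $O(\log T)$ otherwise.

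## 1 Introduction

In OCO with one objective, strong convexity reduces the regret of online gradient descent (OGD) from $O(\sqrt T)$ to $O(\log T)$, and the horizon is not needed for this [2]. We ask what replaces this fact when several objectives compete.

The *min-max* OCO problem of [1] is as follows. At time $t$, an algorithm $\mathcal A$ picks $x_t\in\mathcal X$. A vector $f_t=(f_t^1,\dots,f_t^K)$ of convex losses is then drawn independently from a distribution $\mathcal D$ with mean $\mu(x)=\mathbb E f_t(x)$. Let
$$C_{\mathcal A}=\max_k\sum_{t=1}^Tf_t^k(x_t),\qquad C_{\mathsf{OPT}}=\min_{x\in\mathcal X}\max_k\sum_{t=1}^Tf_t^k(x),\qquad v^\star=\min_{x\in\mathcal X}\max_k\mu_k(x).$$
Following [1], the *expected min-max static regret*, or simply the regret, is
$$\bar R_{\mathcal A}(T)=\mathbb E C_{\mathcal A}-Tv^\star,$$
and the *true* regret is $\mathbb EC_{\mathcal A}-\mathbb EC_{\mathsf{OPT}}$. We do not take a supremum over $\mathcal D$.

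An algorithm is *horizon-free* if it produces one infinite sequence of actions, which is evaluated at every $T$. The *Hedge*+OGD algorithm of [1] is horizon-free. The requirement is natural in fair learning, where the worst-off group may be audited at any time.

To describe the answer, let $\Delta_K$ be the probability simplex, and define
$$\psi(\theta)=v^\star-\min_{x\in\mathcal X}\theta^\top\mu(x),\qquad \rho(\eta)=\operatorname{diam}\{\theta\in\Delta_K:\psi(\theta)\le\eta\},$$
$$\Phi(T)=\inf_{\eta>0}\Big\{\eta T+\frac{\rho(\eta)}{\eta}\Big\}.\tag{1}$$
Thus $\rho$ measures how sharply the mean losses determine the right weighting of the objectives. All norms are Euclidean unless indicated.

## 2 Related Work

Non-additive costs of this kind were studied in [3, 4, 5]. For *min-max* OCO, [1] proved that adversarial input forces linear regret, and that i.i.d. input allows $\bar R_{\mathcal A}(T)=O(\sqrt{T\log K})$. The strongly convex case was left open there. For the neighbouring problem with stochastic constraints and strongly convex losses, the recent horizon-free algorithm of [6] has regret $O(\log T)$ and constraint violation $O(\sqrt T\log T)$.

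### 2.1 Fast Rates with a Known Horizon

In online allocation, re-solving gives logarithmic or nearly logarithmic regret under non-degeneracy assumptions [7, 8]. These policies spread the accumulated error over the remaining rounds, so they need $T$.

The closest upper bound to ours is due to Gao et al. [9]. For online linear programming with a dual error bound of order $s$, their first-order method has regret $O(T^{(s-1)/(2s-1)}\log T)$, and $O(T^{1/3})$ for $s=2$. These are the exponents that (1) gives when $\rho(\eta)\asymp\eta^{1/s}$. The step-size tradeoff behind (1), and the idea of localizing around an estimated dual solution, appear in their analysis.

Their method is tuned with $T$ and $s$, and they give no matching lower bound. In their model the request is also seen before acting, so an exact best response to the dual variable is available. Here the action has to be learned together with the weights.

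### 2.2 Cost–Backlog Tradeoffs

In queueing with smooth convex costs, holding a backlog at level $w$ costs order $w^{-2}$ per slot [10, 11]. Related cube-root losses appear in dynamic pricing [12] and in conformal prediction with hard coverage constraints [13]. Our lower bound uses the same idea of examining one window of rounds, and extracts from it the whole function $\Phi$.

### 2.3 Our Contributions

1. **Lower bound.** For every regular distribution (Definition 1), every horizon-free algorithm has regret $\Omega(\Phi(T))$ on average over the horizons in $(T,4T]$. This holds even if $\mathcal D$ is known, and in that case it is tight (Theorem 1).

2. **Algorithm.** We combine OGD with follow-the-regularized-leader (FTRL) on the weights, using a regularizer of power $3/2$. In the feedback model of [1], this algorithm attains every regularly growing rate that any horizon-free algorithm can attain on the given regular distribution (Theorem 2 and Corollary 6).

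3. **Rates.** On regular distributions, regret $o(\sqrt T)$ is possible exactly when the optimal weight vector is unique. In the smooth case with an interior optimum, the optimal rate is then $T^{1/3}$ (Corollary 7). Polynomial rates below $\sqrt T$ carry over to the true regret (Theorem 8).

Power regularizers [14], restarts that adapt to growth [15], and moment bounds from drift [16, 17] are known tools. The main new step is a Lyapunov function that switches between comparators. It controls the weights at every time, even when OGD lags far behind them.

## 3 Assumptions

**Assumption 1 (Strong convexity).** The set $\mathcal X\subset\mathbb R^d$ is closed and convex with diameter $D$. Each $f_t^k$ is $\alpha$-strongly convex, $G$-Lipschitz, and bounded by $B$ in absolute value.

**Assumption 2 (Information structure).** After playing $x_t$, the algorithm sees, for each $k$, the value $f_t^k(x_t)$ and a subgradient $\nabla f_t^k(x_t)$ of norm at most $G$.

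Both assumptions hold throughout. Subtracting a common constant from all losses changes neither the regret nor our algorithm, so we take $v^\star=0$. Write $\xi_t=f_t-\mu$. Let $x^\star$ minimize $\max_k\mu_k$, let $\Gamma=-\mu(x^\star)\ge0$, and let $J=\{k:\Gamma_k=0\}$ be the set of active objectives.

By the minimax theorem, for every $b\in\mathbb R^K$,
$$\min_x\max_k\{\mu_k(x)+b_k\}=\max_{\theta\in\Delta_K}\{\theta^\top b-\psi(\theta)\}.\tag{2}$$
In particular, the convex Lipschitz function $\psi$ has minimum $0$. We call its zeros *optimal weights* and fix one, $\theta^\star$. Since $\psi(\theta)\ge\theta^\top\Gamma$, the vector $\theta^\star$ is supported on $J$. Hence $x^\star$ minimizes $\theta^{\star\top}\mu$, and
$$q(x):=\theta^{\star\top}\mu(x)\ge\tfrac\alpha2\|x-x^\star\|^2.\tag{3}$$

If $\psi(\theta)>\eta$, then by convexity $\psi\le\eta$ at the point $\theta^\star+\frac{\eta}{\psi(\theta)}(\theta-\theta^\star)$. So for all $\theta\in\Delta_K$ and $\eta>0$,
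$$\|\theta-\theta^\star\|\le\frac{\rho(\eta)}{\eta}\,\big(\eta+\psi(\theta)\big).\tag{4}$$
Also, $\Phi$ is non-decreasing, $\Phi(T)\le3\sqrt T$, and $\Phi(\lambda T)\le\lambda\Phi(T)$ for $\lambda\ge1$.

Only the lower bound needs the following condition.

**Definition 1.** $\mathcal D$ is *regular* if

- $|J|\ge2$ and some optimal weight, which we then take as $\theta^\star$, is positive on all of $J$; and
- $\operatorname{Var}(\nu^\top f_t(x^\star))>0$ for every non-zero $\nu$ that is supported on $J$ and sums to zero.

For $K=2$, this says that both objectives carry weight and that their difference at $x^\star$ is random.

The symbol $\lesssim$ and the constants $c,C>0$ never hide dependence on time. In Theorem 2 and its proof, they depend only on $K,B,G,D,\alpha$ and the smallest positive entries of $\theta^\star$ and $\Gamma$. Elsewhere they may depend on $\mathcal D$.

## 4 Warmup

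Let $\mathcal X=[-1,1]$, let $\zeta_t$ be independent uniform signs, and for $p\in[1,2]$ consider
$$f_t^1(x)=x^2+|x|^p+(x+\zeta_t),\qquad f_t^2(x)=x^2+|x|^p-(x+\zeta_t).\tag{5}$$
This distribution is regular, with $x^\star=0$ and $\theta^\star=(\frac12,\frac12)$. For $p=2$,
$$C_{\mathcal A}=2\sum_tx_t^2+\Big|\sum_t(x_t+\zeta_t)\Big|.$$

If $T$ is known, the usual re-solving rule works. Put $m_t=-\sum_{s<t}\zeta_s/(T-s)$, and let $x_t$ be $m_t$ clipped to $[-1,1]$. Then $\sum_{t\le T}(m_t+\zeta_t)=\zeta_T$, $|x_t-m_t|\le m_t^2$, and $\mathbb Em_t^2\le2/(T-t+1)$. The regret is therefore at most $1+3\sum_t\mathbb Em_t^2=O(\log T)$.

If $T$ is unknown, the sum $\sum_t(x_t+\zeta_t)$ must be small at all times. Intuitively, holding it at level $w$ needs actions of size $1/w$, which cost $T/w^2$ in total. The best choice is $w=T^{1/3}$. The next theorem makes this rigorous. So, in contrast to ordinary OCO, no doubling trick can remove the dependence on the horizon.

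## 5 Lower Bound for All Horizon-Free Algorithms

**Theorem 1.** *Let $\mathcal D$ be regular. Every horizon-free algorithm, even a randomized one that knows $\mathcal D$ and sees the past functions in full, satisfies for all $T\ge1$*
$$1+\frac1T\sum_{t=T+1}^{4T}\bar R_{\mathcal A}(t)\ \gtrsim\ \Phi(T)\ \gtrsim\ T^{1/3}.$$
*Conversely, some horizon-free algorithm that knows $\mathcal D$ has $\bar R_{\mathcal A}(T)\lesssim\Phi(T)$ for all $T$.*

The proof is in Appendix A. The lower bound applies even when the horizon is drawn uniformly from $(T,4T]$. We next turn to the case where $\mathcal D$ is unknown.

## 6 Unknown Input Distribution

### 6.1 Algorithm

**Algorithm 1** ($3/2$-FTRL+OGD). Start with any $x_1\in\mathcal X$ and $\pi\in\Delta_K$. Run consecutive phases of lengths $N=1,2,4,\dots$, numbering the rounds of each phase from $1$.

1. Set $L_0=0\in\mathbb R^K$ and $\gamma=N^{-2/3}$.
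2. For $t=1,\dots,N$:
   - **FTRL:** $\theta_t=\arg\max_{\theta\in\Delta_K}\big\{\theta^\top L_{t-1}-\tfrac23\sqrt N\,\|\theta-\pi\|^{3/2}\big\}$.
   - **Play** $x_t$ and set $L_t=L_{t-1}+f_t(x_t)$.
   - **OGD:** $x_{t+1}=\mathrm{Proj}_{\mathcal X}\big(x_t-\gamma\sum_k\theta_{t,k}\nabla f_t^k(x_t)\big)$.
3. Start the next phase from the averages: $x_1\leftarrow\bar x=\frac1N\sum_{t\le N}x_t$ and $\pi\leftarrow\bar\theta=\frac1N\sum_{t\le N}\theta_t$.

The power $3/2$ makes the weight update tune itself. Its optimality condition reads
$$\theta_t=\mathrm{Proj}_{\Delta_K}(\pi+\eta_tL_{t-1}),\qquad \eta_t^2N=\|\theta_t-\pi\|.$$
This step size equalizes the two terms of (1), with the observed distance $\|\theta_t-\pi\|$ in place of the unknown $\rho(\eta)$.

### 6.2 Guarantee

**Theorem 2.** *For every $\mathcal D$, regular or not, and every $T\ge1$, Algorithm 1 satisfies*
$$\bar R_{\mathcal A}(T)\ \lesssim\sum_{j\ge0:\,2^j\le T}\big(\Phi(2^j)+2^{j/3}\big).$$

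*Proof.* Fix a phase of length $N$ and condition on everything before it. Define $\theta_{N+1}$ by the same FTRL rule, and put
$$w_t=\sqrt{N\|\theta_t-\pi\|},\qquad a=\sqrt{N\|\theta^\star-\pi\|},\qquad A=\Phi(N)+N^{1/3},$$
$$Z=\Phi(N)+C_0N^{1/3}+a+\big(N^{5/3}\|x_1-x^\star\|^2\big)^{1/3},\qquad H=Z+N^{2/3}\|x_1-x^\star\|^2.$$
Here $A$ is the target regret of the phase, while $Z$ and $H$ also account for an inaccurate start. We use three lemmas, proved in Appendices C and D.

**Lemma 3.** *For a suitable constant $C_0\ge1$, we have $\mathbb Ew_t\lesssim Z$ for every $t\le N+1$.*

**Lemma 4.** *For every $n\le N$, we have $\mathbb E\max_kL_{n,k}\lesssim H$.*

**Lemma 5.** *We have $N\,\mathbb E\|\bar x-x^\star\|^2\lesssim H$ and $N\,\mathbb E\|\bar\theta-\theta^\star\|\lesssim AH$.*

For the phase of length $N=2^j$, let $A_j$ be the value of $A$, and let $\bar H_j$ be the unconditional mean of $H$. Lemma 5 and Jensen's inequality give
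$$\bar H_{j+1}\lesssim A_{j+1}+(A_j\bar H_j)^{1/2}+(N^{2/3}\bar H_j)^{1/3}+N^{-1/3}\bar H_j.$$
Since $\mathcal X$ and $\Delta_K$ are bounded, we always have $H\lesssim N^{2/3}$, so the last term is $O(A_j)$. Using $N^{2/3}\le A_j^2$ and Young's inequality on the two middle terms, we get
$$\bar H_{j+1}\le\tfrac12\bar H_j+CA_{j+1}.$$
As $A_j$ is non-decreasing, induction gives $\bar H_j\lesssim A_j$.

Finally, the maximum of a sum is at most the sum of the maxima. Adding Lemma 4 over the phases that start by time $T$ proves the theorem. ∎

**Corollary 6 (Instance optimality).** *Let $\mathcal D$ be regular. Let $h>0$ be such that $h(T)/T^\delta$ is non-decreasing for some $\delta>0$. The following are equivalent.*

1. *Some horizon-free algorithm, possibly designed for $\mathcal D$, has regret $O(h(T))$.*
2. *$\Phi(T)=O(h(T))$.*
3. *Algorithm 1 has regret $O(h(T))$.*

*Proof.* Assume 1. For $T\ge4$, Theorem 1 gives $\Phi(T)\le8\Phi(\lfloor T/4\rfloor)\lesssim h(T)$, which is 2. Assume 2. Since $\Phi(T)\gtrsim T^{1/3}$, Theorem 2 bounds the regret by $C\sum_{2^j\le T}h(2^j)\lesssim h(T)$, which is 3. Clearly 3 implies 1. ∎

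**Remark 1.** With no condition on how $\Phi$ grows, Theorem 2 gives $O(\Phi(T)\log T)$ for regular $\mathcal D$. We do not know whether this logarithm is necessary under first-order feedback.

## 7 Explicit Rates and the True Regret

We say that the *optimal rate* is $T^\beta$ if Algorithm 1 has regret $O(T^\beta)$ and no horizon-free algorithm has regret $o(T^\beta)$.

**Corollary 7.**

1. *If the optimal weight is unique, Algorithm 1 has regret $o(\sqrt T)$. If it is not unique and $\mathcal D$ is regular, the optimal rate is $\sqrt T$.*
2. *Suppose the optimal weight is unique, each $\mu_k$ has a Lipschitz gradient, and $x^\star$ is interior to $\mathcal X$. Then Algorithm 1 has regret $O(T^{1/3})$. This is the optimal rate if $\mathcal D$ is regular.*
3. *For the input (5), the optimal rate is $T^{1/(p+1)}$.*

**Theorem 8.** *If $\Phi(T)=O(T^\beta)$ for some $0<\beta<1/2$, then $|\mathbb EC_{\mathsf{OPT}}-Tv^\star|=o(T^\beta)$. Hence, if $\mathcal D$ is regular and $\Phi(T)\asymp T^\beta$ with $\beta<1/2$, the optimal rate for the true regret is also $T^\beta$.*

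The proofs are in Appendix E.

*Discussion:* For the question of [1], the rate $\sqrt T$ is a limitation of the problem precisely on those regular distributions whose optimal weight is not unique. On all other regular distributions it can be improved. The logarithmic rate of ordinary OCO, however, is out of reach on every regular distribution if the horizon is unknown.

## 8 Conclusions

We have shown that the horizon-free *min-max* regret of a regular strongly convex distribution is determined by the diameters of its sets of near-optimal weights. One parameter-free first-order algorithm adapts to these diameters. Three questions remain open: i) the logarithm in Remark 1, ii) the optimal rate for distributions that are not regular, and iii) the best dependence on $K$.

## References

[1] R. Vaze and S. Mishra. Multi-objective *min-max* online convex optimization. arXiv:2510.13560, 2025.

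[2] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

[3] E. Even-Dar, R. Kleinberg, S. Mannor, and Y. Mansour. Online learning for global cost functions. COLT, 2009.

[4] S. Agrawal and N. R. Devanur. Fast algorithms for online stochastic convex programming. SODA, 2015.

[5] T. Kesselheim and S. Singla. Online learning with vector costs and bandits with knapsacks. COLT, 2020.

[6] K. Yu, J. Lee, and D. Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480, 2026.

[7] X. Li and Y. Ye. Online linear programming: dual convergence, new algorithms, and regret bounds. *Operations Research*, 2022.

[8] W. Ma, Y. Cao, D. H. K. Tsang, and D. Xia. Optimal regularized online allocation by adaptive re-solving. arXiv:2209.00399, 2022.

[9] W. Gao, D. Ge, C. Sun, C. Xue, and Y. Ye. Beyond $O(\sqrt T)$ regret: decoupling learning and decision-making in online linear programming. arXiv:2501.02761, 2025.

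[10] R. A. Berry and R. G. Gallager. Communication over fading channels with delay constraints. *IEEE Transactions on Information Theory*, 2002.

[11] M. J. Neely. Optimal energy and delay tradeoffs for multiuser wireless downlinks. *IEEE Transactions on Information Theory*, 2007.

[12] J. Kim and R. S. Randhawa. The value of dynamic pricing in large queueing systems. *Operations Research*, 2018.

[13] M. Liu. The price of hard coverage constraints in online conformal prediction. arXiv:2611.22646, 2026.

[14] H. B. McMahan and F. Orabona. Unconstrained online linear learning in Hilbert spaces: minimax algorithms and normal approximations. COLT, 2014.

[15] A. Juditsky and Y. Nesterov. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. *Stochastic Systems*, 2014.

[16] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 1982.

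[17] R. Pemantle and J. S. Rosenthal. Moment conditions for a sequence with negative drift to be uniformly bounded in $L^r$. *Stochastic Processes and their Applications*, 1999.

## Appendix A: Proof of Theorem 1

In this appendix, $L_t=\sum_{s\le t}f_s(x_s)$ and $I_t=\max_kL_{t,k}-\theta^{\star\top}L_t\ge0$. Then
$$\bar R_{\mathcal A}(t)=\mathbb EI_t+\sum_{s\le t}\mathbb Eq(x_s).\tag{6}$$

**A random window.** Let $M=\frac1T\sum_{t=T+1}^{4T}\bar R_{\mathcal A}(t)$ and $1\le n\le T$. Draw $s$ uniformly from $\{T+1,\dots,2T\}$, independently of everything else, and let $\mathcal W=\{s+1,\dots,s+n\}$.

By (6), both $\mathbb EI_s$ and $\mathbb EI_{s+n}$ are at most $M$. Averaging (6) over $3T<t\le4T$ gives $\sum_{t\le3T}\mathbb Eq(x_t)\le M$. Each round lies in $\mathcal W$ with probability at most $n/T$, so
$$\mathbb E\sum_{t\in\mathcal W}q(x_t)\le nM/T\le M.\tag{7}$$

**Weights supported on $J$.** Fix such a $\theta$ and put $\nu=\theta-\theta^\star$. For $k\in J$ we have $0\le\max_jL_{t,j}-L_{t,k}\le I_t/\theta_k^\star$. Since $\nu$ sums to zero, $|\nu^\top L_t|\le C\|\nu\|I_t$. Also, $\nu^\top\mu(x)\ge-\psi(\theta)-q(x)$ for all $x$. Therefore
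$$\Big(\sum_{t\in\mathcal W}\nu^\top\xi_t(x_t)\Big)_+\le C\|\nu\|(I_s+I_{s+n})+n\psi(\theta)+\sum_{t\in\mathcal W}q(x_t).\tag{8}$$

Let $X=\sum_{t\in\mathcal W}\nu^\top\xi_t(x^\star)$, a sum of bounded centred i.i.d. variables. Regularity gives $\mathbb EX^2\gtrsim n\|\nu\|^2$, and boundedness gives $\mathbb EX^4\lesssim n^2\|\nu\|^4$. For $\nu\ne0$, Hölder's inequality yields
$$2\,\mathbb EX_+=\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\gtrsim\sqrt n\,\|\nu\|.$$
The sum on the left of (8) differs from $X$ by a sum of martingale differences. By Lipschitzness, (3) and (7), this difference has second moment $O(\|\nu\|^2M)$. Taking expectations in (8) thus gives constants $c_1,C_1>0$ with
$$c_1\sqrt n\,\|\nu\|\le C_1(M+1)\|\nu\|+n\big(\psi(\theta)+M/T\big).$$

Choose $n=\lceil(2C_1(M+1)/c_1)^2\rceil$. If this exceeds $T$, then $M+1\gtrsim\sqrt T\gtrsim\Phi(T)$, as required. Otherwise,
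$$\|\theta-\theta^\star\|\lesssim(M+1)\big(\psi(\theta)+M/T\big).\tag{9}$$

**All weights.** If $\theta$ has mass $m$ outside $J$, then $m\lesssim\theta^\top\Gamma\le\psi(\theta)$. Moving this mass into $J$ changes both $\theta$ and $\psi(\theta)$ by $O(m)$. So (9) holds on all of $\Delta_K$. With $\eta=(M+1)/T$ it gives $\rho(\eta)\lesssim(M+1)\eta$, and hence $\Phi(T)\lesssim M+1$.

**The bound $\Phi(T)\gtrsim T^{1/3}$.** Take distinct $i,j\in J$ and let $\theta=\theta^\star+\lambda(\mathbf e_i-\mathbf e_j)$, which lies in $\Delta_K$ for small $|\lambda|$. By (3),
$$\theta^\top\mu(x)\ge\tfrac\alpha2\|x-x^\star\|^2-2G|\lambda|\,\|x-x^\star\|\ge-2G^2\lambda^2/\alpha.$$
So $\rho(\eta)\gtrsim\sqrt\eta$ for $\eta\le1$. In (1), the first term is at least $T^{1/3}$ if $\eta\ge T^{-2/3}$, and the second is $\Omega(T^{1/3})$ otherwise.

**Tightness.** For each $t\ge1$, choose $\eta_t$ within $2^{-t}$ of attaining the infimum $\Phi(t)$, and put $Z_t=\Phi(t)+1$. Then $\Phi(t-1)\le\Phi(t)+2^{-t}-\eta_t$, so $\sum_{t\le T}\eta_t\le Z_T$. Define
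$$W_t=\sum_{s\le t}\big(\xi_s(x_s)-b_s\big),\qquad b_t=\frac{W_{t-1}}{Z_t\|W_{t-1}\|},$$
with $b_t=0$ if $W_{t-1}=0$. By (2) and (4), the algorithm can play an $x_t$ with $\mu_k(x_t)+b_{t,k}\le\theta^{\star\top}b_t+\eta_t$ for all $k$. Summing over $t$ and using $\mathbb E\sum_{t\le T}b_t=-\mathbb EW_T$ gives
$$\bar R_{\mathcal A}(T)\le Z_T+2\,\mathbb E\|W_T\|.$$

We finish with an exponential drift argument as in [16]. Let $\lambda=c/Z_T$ with $c\le1$, and let $\phi(W)=\exp\sqrt{1+\lambda^2\|W\|^2}$. The Hessian of $\phi$ has norm at most $2\lambda^2\phi$, and $W_t$ has bounded steps. So for $t\le T$, given the past with $W_{t-1}=W$, the conditional mean of $\phi(W_t)$ is at most
$$\phi(W)\Big(1-\frac{\lambda^2}{c}\cdot\frac{\lambda\|W\|}{\sqrt{1+\lambda^2\|W\|^2}}+C\lambda^2\Big),$$
where $C$ does not depend on $c$. For small $c$, this is at most $(1-\lambda^2)\phi(W)$ when $\lambda\|W\|\ge1$. When $\lambda\|W\|<1$, it is at most $(1-\lambda^2)\phi(W)+O(\lambda^2)$. Hence $\mathbb E\phi(W_T)=O(1)$, and $\mathbb E\|W_T\|\lesssim Z_T\lesssim\Phi(T)$. ∎

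## Appendix B: Auxiliary Lemmas

Fix a phase, so that $N$, $\pi$ and $a$ are given. For $L\in\mathbb R^K$, define
$$r(\theta)=\tfrac23\sqrt N\|\theta-\pi\|^{3/2},\qquad F(L)=\max_{\theta\in\Delta_K}\{(\theta-\theta^\star)^\top L-r(\theta)\}+r(\theta^\star)\ge0.$$
Note that $F(0)=2a^3/(3N)\le a$. For $k\in J$, let
$$\ell_k(L)=\Big(\sum_{j\in J}(L_j-L_k)_+^2\Big)^{1/2},$$
which measures how far $L_k$ lies below the other active coordinates.

**Lemma 9 (Weight update).** *Let $\theta$ attain the maximum in $F(L)$. Put $w=\sqrt{N\|\theta-\pi\|}\le2\sqrt N$ and $m=\sum_{j\notin J}\theta_j$. Then:*

*(a) $F(L+b)\le F(L)+(\theta-\theta^\star)^\top b+(w+\|b\|)\|b\|^2/N$ for all $b\in\mathbb R^K$.*

*(b) $\max_kL_k-\theta^{\star\top}L\le F(L)+3w$.*

*(c) $w\lesssim a+(NF(L))^{1/3}$, and $\min\{(NF(L))^{2/3},N\}\lesssim w^2+a^2$.*

*(d) $\theta_k-\pi_k+2m\ge\frac1N\big(\frac{w^2}{2K}-w\,\ell_k(L)\big)$ for all $k\in J$.*

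*Proof.* Let $z=\nabla r(\theta)$, so that $\|z\|=w$ and $\theta-\pi=(w/N)z$. Optimality of $\theta$ means that
$$(\theta'-\theta)^\top(L-z)\le0\quad\text{for all }\theta'\in\Delta_K.\tag{10}$$
Equivalently, $\theta$ is supported on the largest coordinates of $L-z$.

The conjugate of $r$ on $\mathbb R^K$ is $r^*(z')=\pi^\top z'+\|z'\|^3/(3N)$. Its gradient at $z$ is $\theta$, and its Hessian at $z'$ has norm at most $2\|z'\|/N$. Since $r(\theta)=\theta^\top z-r^*(z)$,
$$F(L)=(\theta-\theta^\star)^\top(L-z)+r^*(z)-\theta^{\star\top}z+r(\theta^\star).\tag{11}$$

(a) By (10) and the definition of $r^*$,
$$F(L+b)\le(\theta-\theta^\star)^\top(L-z)+r^*(z+b)-\theta^{\star\top}(z+b)+r(\theta^\star).$$
Subtract (11) and apply Taylor's theorem to $r^*$.

(b) Taking $\theta'=\mathbf e_k$ in (10) gives $L_k-\theta^\top L\le\sqrt2\,w$. Also $(\theta-\theta^\star)^\top L\le F(L)+r(\theta)$, and $r(\theta)=\frac23w\|\theta-\pi\|\le w$.

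(c) Equation (11) reads
$$NF(L)=N(\theta-\theta^\star)^\top(L-z)+\tfrac13w^3+N(\pi-\theta^\star)^\top z+\tfrac23a^3.$$
The first term is non-negative, and the third has absolute value at most $a^2w$. So $NF(L)\ge\frac29w^3$ whenever $w\ge3a$, which proves the first claim.

If the support of $\theta$ contains that of $\theta^\star$, the first term vanishes, and $NF(L)\lesssim w^3+a^3$. Otherwise $\theta_k=0<\theta_k^\star$ for some $k$, and then $w^2+a^2\ge N\|\theta-\theta^\star\|\gtrsim N$. This proves the second claim.

(d) Put $\nu=\theta-\pi$, so that $w^2/N=\|\nu\|\le2\sum_i(\nu_i)_+$. Let $j$ maximize $\nu_j$ over $J$.

If $\nu_j\le0$, then $\sum_i(\nu_i)_+\le m$. Hence $\nu_k\ge-m$, and $\nu_k+2m\ge\|\nu\|/2$.

If $\nu_j>0$, then $\theta_j>0$, so $L_k-z_k\le L_j-z_j$. Hence $\nu_k\ge\nu_j-(w/N)\ell_k(L)$. The claim now follows from $\|\nu\|\le2(K\nu_j+m)$. ∎

The next lemma gives, for each $k$, an action near $x^\star$ that favours objective $k$.

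**Lemma 10 (Comparators).** *Let $N\ge1$, and let $Z>0$ satisfy $Z\ge\Phi(N)$. For each $k$ there is $y_k\in\mathcal X$ with $\|y_k-x^\star\|^2\le Z/(2\alpha N)$ and*
$$2\theta^\top\mu(y_k)\le\frac ZN-\frac{\theta_k-\theta_k^\star}{Z}-\theta^\top\Gamma\qquad\text{for all }\theta\in\Delta_K.$$

*Proof.* Applying (4) along a minimizing sequence for $\Phi(N)$ gives $\psi(\theta)\ge\|\theta-\theta^\star\|/Z-Z/N$. By (2) with $b=\mathbf e_k/Z$, some $y\in\mathcal X$ therefore satisfies
$$\theta^\top\mu(y)\le Z/N-(\theta_k-\theta_k^\star)/Z\quad\text{for all }\theta\in\Delta_K.$$
In particular, $q(y)\le Z/N$. Take $y_k=(y+x^\star)/2$, and use convexity and (3). ∎

The last lemma bounds a process at every fixed time, using only a first-moment drift condition.

**Lemma 11 (Drift).** *Let $0<\kappa\le1$ and $b,\Lambda\ge1$, with $\kappa N\le\Lambda^2$. Let $V_1,\dots,V_{N+1}\ge0$ be adapted to $(\mathcal F_t)$, with $V_1\le b$ and*
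$$\mathbb E\{V_{t+1}\mid\mathcal F_t\}\le V_t-\kappa\min\{V_t^{2/3},\Lambda^2\}+b\kappa.$$
*Then $\mathbb E\min\{V_t^{1/3},\Lambda\}\le6b$ for every $t\le N+1$.*

*Proof.* Fix $t$ and $\lambda\in[1,\Lambda]$. For $s\le t$, put
$$z_s=\min\{\lambda+\kappa(t-s)/3,\ \Lambda\},\qquad Y_s=\min\{1,V_s/z_s^3\}.$$
For $s<t$ we have $z_{s+1}^3\ge(z_s-\kappa/3)^3\ge z_s^3(1-\kappa/z_s)$. If $V_s\le z_s^3$, the hypothesis gives $\mathbb E\{V_{s+1}\mid\mathcal F_s\}\le V_s(1-\kappa/z_s)+b\kappa$. Hence
$$\mathbb E\{Y_{s+1}\mid\mathcal F_s\}\le Y_s+b\kappa/z_{s+1}^3.$$
This also holds if $V_s>z_s^3$, since then $Y_s=1$. Summing over $s$,
$$\Pr(V_t\ge\lambda^3)\le\mathbb EY_t\le\frac b{\lambda^3}+\sum_{i\ge0}\frac{b\kappa}{(\lambda+\kappa i/3)^3}+\frac{b\kappa N}{\Lambda^3}\le\frac{4b}{\lambda^2}+\frac b\Lambda.$$
Integrating over $\lambda\in[1,\Lambda]$, and adding $1$ for $\lambda\in[0,1]$, completes the proof. ∎

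## Appendix C: Proof of Lemma 3

Convexity and non-expansiveness of the projection give the usual OGD inequality: for every $y\in\mathcal X$,
$$\frac{\|x_{t+1}-y\|^2}{2\gamma}\le\frac{\|x_t-y\|^2}{2\gamma}+\theta_t^\top\big(f_t(y)-f_t(x_t)\big)+\frac{\gamma G^2}2.$$
Let $E_t(y)=F(L_{t-1})+\|x_t-y\|^2/(2\gamma)$. Adding Lemma 9(a) and using $1/N\le\gamma$, we get on every sample path
$$E_{t+1}(y)\le E_t(y)+\theta_t^\top f_t(y)-\theta^{\star\top}f_t(x_t)+C(w_t/N+\gamma).\tag{12}$$

With $y=x^\star$, inequality (12) yields no negative drift from wrong weights on $J$. We therefore let the comparator follow the objective that is currently doing worst. Take $y_k$ from Lemma 10 with the present $Z$. For a constant $\varepsilon\in(0,1]$, define
$$P_t=\min_{k\in J}\Big\{\frac{\|x_t-y_k\|^2}{2\gamma}+\varepsilon\gamma\,\ell_k(L_{t-1})^2\Big\},\qquad U_t=F(L_{t-1})+P_t.$$
In Steps 1–3, the constants $C$ depend on neither $\varepsilon$ nor $C_0$. We write $\mathbb E_t$ for expectation given the rounds before $t$.

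**Step 1 (size of $P_t$).** Let $k$ attain the minimum in $P_t$, and write
$$\ell=\ell_k(L_{t-1}),\qquad u=\|x_t-x^\star\|,\qquad \sigma^2=u^2+Z/N.$$
An index $j$ that maximizes $L_{t-1,j}$ over $J$ has $\ell_j(L_{t-1})=0$. Using this index as a candidate in $P_t$, Lemma 10 gives
$$\varepsilon\gamma^2\ell^2\le\gamma P_t\le C\sigma^2.\tag{13}$$

**Step 2 (drift of the penalty).** For $j\in J$ we have $|\mu_j(x_t)-\mu_k(x_t)|\le2Gu$, because both means vanish at $x^\star$. The inequality $(s+s')_+^2\le s_+^2+2s_+s'+s'^2$ and (13) then give
$$\varepsilon\gamma\,\mathbb E_t\{\ell_k(L_t)^2-\ell^2\}\le C\varepsilon\gamma(\ell u+1)\le C\sqrt\varepsilon\,\sigma^2+C\gamma.\tag{14}$$

**Step 3 (gain from the comparator).** Take $C_0$ so large that every positive $\Gamma_j$ is at least $2/C_0$. Then $\theta_t^\top\Gamma\ge2m/Z$, where $m$ is the mass of $\theta_t$ outside $J$. Also $\theta_k^\star\le\pi_k+Z^2/N$, because $a\le Z$. Lemmas 10 and 9(d) give
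$$2\theta_t^\top\mu(y_k)\le\frac{2Z}N-\frac1{NZ}\Big(\frac{w_t^2}{2K}-w_t\ell\Big)\le\frac{2Z}N-\frac{w_t^2}{4KNZ}+\frac{K\ell^2}{NZ}.\tag{15}$$
By (13), $\gamma^2N=N^{-1/3}$ and $Z\ge C_0N^{1/3}$, the last term is at most $C\sigma^2/(\varepsilon C_0)$.

**Step 4 (drift of $U_t$).** Bound $P_{t+1}$ by keeping the same index $k$. Combine (12) at $y=y_k$ with (3), (14) and (15). Use also $\gamma\le Z/N$ and
$$\frac{Cw_t}{N}\le\frac{w_t^2}{16KNZ}+\frac{C'Z}{N}.$$
This gives
$$\mathbb E_tU_{t+1}\le U_t-\frac\alpha2\sigma^2-\frac{w_t^2}{16KNZ}+C\Big(\sqrt\varepsilon+\frac1{\varepsilon C_0}\Big)\sigma^2+\frac{CZ}N.$$
Choose first $\varepsilon$ and then $C_0$ so that $C(\sqrt\varepsilon+1/(\varepsilon C_0))\le\alpha/4$. For $V_t=NU_t/Z^3$, we obtain
$$\mathbb E_tV_{t+1}\le V_t-\frac c{Z^2}\Big(\frac{N\sigma^2}Z+\frac{w_t^2}{Z^2}\Big)+\frac C{Z^2}.\tag{16}$$

**Step 5 (conclusion).** Put $\Lambda=\sqrt N/Z$. If $\Lambda<1$, then $w_t\le2\sqrt N\le2Z$ and we are done. So let $\Lambda\ge1$.

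By (13) and $1/\gamma\le Z^2$, we have $NP_t/Z^3\lesssim N\sigma^2/Z$. Moreover $N\sigma^2/Z\ge1$. Together with Lemma 9(c) and $a\le Z$, this gives
$$\min\{V_t^{2/3},\Lambda^2\}\lesssim\frac{N\sigma^2}Z+\frac{w_t^2}{Z^2}.$$
Thus (16) implies the drift condition of Lemma 11 with $b=O(1)$ and $\kappa=c'/Z^2$, for a constant $c'\le1$. In particular $\kappa N\le\Lambda^2$. By (13) and the definition of $Z$,
$$NU_1\lesssim a^3+N^{5/3}\|x_1-x^\star\|^2+N^{2/3}Z\lesssim Z^3,$$
so $V_1=O(1)$. Lemma 11 now gives $\mathbb E\min\{V_t^{1/3},\Lambda\}=O(1)$.

Finally, Lemma 9(c) and $w_t\le2\sqrt N$ give $w_t\lesssim Z\big(1+\min\{V_t^{1/3},\Lambda\}\big)$. Taking expectations proves the lemma. ∎

## Appendix D: Proofs of Lemmas 4 and 5

Sum (12) with $y=x^\star$ over $t\le n$ and take expectations. We have $\theta_t^\top\mu(x^\star)\le0$ and $E_1(x^\star)\le H$, so Lemma 3 gives
$$\mathbb EF(L_n)+\sum_{t\le n}\mathbb Eq(x_t)\lesssim H.\tag{17}$$
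By Lemma 9(b), (17) and Lemma 3,
$$\mathbb E\max_kL_{n,k}\le\sum_{t\le n}\mathbb Eq(x_t)+\mathbb EF(L_n)+3\,\mathbb Ew_{n+1}\lesssim H.$$
This is Lemma 4. The first part of Lemma 5 follows from (17), (3) and Jensen's inequality.

For the second part, apply Lemma 10 with $A$ in place of $Z$, and note that $1\le A\le H$. Then $E_1(y_k)\lesssim H$ for every $k\in\{1,\dots,K\}$. Sum (12) with $y=y_k$ over the whole phase and drop $E_{N+1}(y_k)\ge0$. By Lemma 10,
$$\frac{N(\bar\theta_k-\theta_k^\star)}{2A}\le CH+\frac CN\sum_tw_t-\sum_t\theta^{\star\top}f_t(x_t)+\sum_t\theta_t^\top\xi_t(x^\star)+M_k,$$
where $M_k=\sum_t\theta_t^\top(\xi_t(y_k)-\xi_t(x^\star))$. This is a sum of martingale differences, so $\mathbb EM_k^2\lesssim N\|y_k-x^\star\|^2\lesssim A$.

Only $M_k$ depends on $k$ on the right-hand side. The three sums before it contribute, in expectation, $O(H)$, at most $0$, and exactly $0$. Hence
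$$N\,\mathbb E\max_k(\bar\theta_k-\theta_k^\star)\lesssim AH.$$
Since $\bar\theta-\theta^\star$ sums to zero, its norm is at most $2K\max_k(\bar\theta_k-\theta_k^\star)$. ∎

## Appendix E: Proofs of Corollary 7 and Theorem 8

**Proof of Corollary 7.** By Theorems 1 and 2, it suffices to estimate $\Phi$.

*Part 1.* If $\theta^\star$ is unique, compactness gives $\rho(\eta)\to0$ as $\eta\to0$. Taking $\eta=\delta/\sqrt T$ for arbitrary $\delta>0$ shows that $\Phi(T)=o(\sqrt T)$. The sum in Theorem 2 is then $o(\sqrt T)$ as well. If $\theta^\star$ is not unique, then $\rho$ is bounded away from zero and $\Phi(T)\asymp\sqrt T$.

*Part 2.* Let $g(\theta)=\sum_k\theta_k\nabla\mu_k(x^\star)$. Evaluating $\theta^\top\mu$ at $x^\star-s\,g(\theta)$, for a small fixed $s>0$, gives
$$\psi(\theta)\ge\theta^\top\Gamma+\tfrac s2\|g(\theta)\|^2.$$
Conversely, $\theta$ is optimal if both terms on the right vanish. By uniqueness, the positively homogeneous function $\nu\mapsto|\nu^\top\Gamma|+\|g(\nu)\|$ vanishes only at $0$ on the cone generated by $\Delta_K-\theta^\star$. This cone is closed, so $\|\theta-\theta^\star\|\lesssim\theta^\top\Gamma+\|g(\theta)\|$. Hence $\rho(\eta)\lesssim\sqrt\eta$, and $\eta=T^{-2/3}$ gives $\Phi(T)\lesssim T^{1/3}$.

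*Part 3.* For $\theta=(\frac{1+\lambda}2,\frac{1-\lambda}2)$, we have $\psi(\theta)=\max_{0\le x\le1}\{|\lambda|x-x^2-x^p\}$. This is $0$ for $p=1$, and it is of order $|\lambda|^{p/(p-1)}$ for $p>1$. In both cases $\rho(\eta)\asymp\eta^{1-1/p}$ for $\eta\le1$, so $\Phi(T)\asymp T^{1/(p+1)}$. ∎

**Proof of Theorem 8.** On any sequence of $\alpha$-strongly convex losses with subgradients bounded by $G$, OGD with step sizes $1/(\alpha t)$ has regret at most $G^2(1+\ln T)/(2\alpha)$ [2]. Apply it to the losses $\theta^{\star\top}f_t$. Its expected total loss is non-negative by (3), so
$$\mathbb EC_{\mathsf{OPT}}\ge\mathbb E\min_x\sum_{t\le T}\theta^{\star\top}f_t(x)\ge-O(\log T).$$

For the other direction, choose $\delta>0$ with $\beta(1+\delta)<1/2$. Apply Lemma 10 with $N=T^{1+\delta}$ and $Z=CN^\beta\ge\Phi(N)$. Put
$$S=\sum_{t\le T}\xi_t(x^\star),\qquad M_k=\sum_{t\le T}\big(\xi_t(y_k)-\xi_t(x^\star)\big),\qquad p_k=\frac1K+\frac{2Z}T\Big(S_k-\frac1K\sum_jS_j\Big).$$
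By Hoeffding's inequality, $p\in\Delta_K$ except with probability $O(e^{-cT/Z^2})=o(1/T)$.

When $p\in\Delta_K$, let $y=\sum_kp_ky_k$. Convexity and Lemma 10 with $\theta=\mathbf e_j$ give, for every $j$,
$$\sum_{t\le T}f_t^j(y)\le\frac{TZ}{2N}-\frac T{2Z}\big(p_j-\theta^{\star\top}p\big)+S_j+\sum_k\|M_k\|=\frac{TZ}{2N}+\theta^{\star\top}S+\sum_k\|M_k\|.$$
When $p\notin\Delta_K$, we use $C_{\mathsf{OPT}}-\theta^{\star\top}S=O(T)$. Since $\mathbb ES=0$ and $\mathbb E\|M_k\|^2\lesssim TZ/N$, we conclude that
$$\mathbb EC_{\mathsf{OPT}}\lesssim1+TZ/N\lesssim1+T^{\beta-\delta(1-\beta)}=o(T^\beta).\qquad∎$$
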